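\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\reg}{\mathsf{X}}
\newcommand{\hR}{\widehat R}
\newcommand{\hV}{\widehat V}

\title{Noisy Queries Are No Better Than Samples:\\ An Optimal Samplizer with Linear Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
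\maketitle

\begin{abstract}
Wang and Zhang showed that simulating $Q$ queries to the reflection about a pure state, to precision $\delta$, takes $\Theta(Q^2/\delta)$ samples of the state. We prove that the cost becomes \emph{linear} in $Q$ once coherence is limited. If each query loses its register with probability $p\le 1/2$, the optimal cost is $\Theta(Q\min\{Q,1/p\}/\delta)$. This holds in every dimension, even when the rest of the computer is noiseless, and the upper bound covers global depolarizing noise. If the oracle is used in runs of at most $D\le Q$ queries, the optimal cost is $\Theta(QD/\delta)$.

Consequently, for \emph{every} task about quantum states or probability distributions, black-box access to a state-preparation unitary and its inverse saves at most a factor $O(1/p)$, or $O(D)$, over samples. For example, with runs of length $D$, estimating the trace distance or fidelity of $d$-dimensional states needs $\widetilde\Omega(d^2/D)$ queries, and estimating Shannon entropy takes $\widetilde\Theta(\sqrt d+d/D)$. Our samplizer answers all queries from one pool of samples, and uses the lost registers to cancel the disturbance caused by the successful queries.
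\end{abstract}

\textbf{Keywords: samplizer, sample-to-query lifting, noisy oracles, hybrid algorithms, sample complexity, lower bounds.}

\tableofcontents

\section{Introduction}

An algorithm can be given an unknown quantum state in two ways. It can receive independent samples, or it can query a unitary oracle, such as a circuit that prepares the state or the reflection
\begin{equation}
R_\psi=I-2\kb\psi\psi .
\end{equation}
Queries can be quadratically more powerful. Estimating the trace distance or fidelity of two pure states to within $\varepsilon$ takes $\Theta(1/\varepsilon)$ queries \cite{Wan24}, but $\Theta(1/\varepsilon^2)$ samples \cite{WZ24}.

The \emph{samplizer} of Wang and Zhang \cite{WZ24} shows that the gap is never larger. It simulates $Q$ reflection queries to precision $\delta$ with $\Theta(Q^2/\delta)$ samples. Tang, Wright and Zhandry \cite{TWZ25} extended the simulation to state-preparation unitaries for mixed states. A sample lower bound $S$ therefore lifts to a query lower bound $\Omega(\sqrt S)$.

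The quadratic speedups use many queries coherently. For the estimation of one phase or amplitude, noise of rate $p$ is known to reduce the saving to a factor $O(1/p)$ \cite{DKG12,DM14}. Such bounds compare two nearby oracles. They say little about high-dimensional tasks such as entropy estimation or mixedness testing, where any two fixed instances with different answers are easy to tell apart. This leaves a basic question:
\begin{center}
\emph{Does limited coherence limit the advantage of queries over samples for every task?}
\end{center}

We prove that it does, in two models.
\begin{itemize}
\item In a \emph{$p$-lossy} algorithm, each query erases its register with probability $p$, and the algorithm is told when this happens. All other operations are perfect, so error correction is allowed. Lossy queries can simulate queries followed by global depolarizing noise of rate $p$.
\item In a \emph{$D$-coherent} algorithm, the oracle is used in runs of at most $D$ queries. Each run is selected by classical data and starts on fresh qubits. This includes the usual hybrid quantum-classical algorithms. We also allow the outputs of the runs to be stored and processed jointly.
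\end{itemize}

\begin{theorem}[Optimal samplizer under limited coherence, Theorems \ref{thm:lossy}, \ref{thm:runs} and \ref{thm:lower} combined]\label{thm:main}
Let $0<p\le1/2$, $1\le D\le Q$ and $0<\delta\le1/40$. The number of samples of $\ket\psi$ that is necessary and sufficient to simulate every algorithm with $Q$ queries to $R_\psi$, to precision $\delta$ in diamond norm, is
\begin{equation}
\Theta\Big(\frac{Q\min\{Q,1/p\}}{\delta}\Big)\ \text{ for $p$-lossy algorithms},\qquad
\Theta\Big(\frac{QD}{\delta}\Big)\ \text{ for $D$-coherent algorithms}.
\end{equation}
The constants do not depend on the dimension.
\end{theorem}

To treat both models together, put $\ell=1/p$ in the first and $\ell=D$ in the second.

\begin{theorem}[Lifting with linear loss, Theorem \ref{thm:lifting} simplified]\label{thm:lifting-intro}
Suppose that a task about quantum states or probability distributions is solved with $Q$ queries to arbitrary state-preparation unitaries, their inverses and their controlled versions, by a $p$-lossy or $D$-coherent algorithm. Then $O(Q\ell)$ samples suffice, with an arbitrarily small constant loss in success probability.
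\end{theorem}

A successful query produces a sample. So for constant $p\in(0,1/2]$, and for constant $D$, query complexity and sample complexity agree up to constant factors. For other values, every sample lower bound becomes a trade-off between queries and coherence. Table \ref{tab:bounds} gives examples. We show that the bound for Shannon entropy is tight up to logarithmic factors over the whole range of $\ell$ (Theorem \ref{thm:entropy}).

\begin{table}[ht]
\centering
\caption{Lower bounds in dimension $d$. Where $\varepsilon$ is absent, it is a small constant. Both query bounds in a row apply. The first row also follows from two-oracle arguments.}
\label{tab:bounds}
\small
\begin{tabular}{llll}
\toprule
Task & Samples & Queries, via \cite{TWZ25} & Queries, this work\\
\midrule
Trace distance, fidelity (pure) & $\Omega(1/\varepsilon^2)$ \cite{Wan24} & $\Omega(1/\varepsilon)$ & $\Omega(1/(\ell\varepsilon^2))$\\
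Trace distance, fidelity (mixed) & $\widetilde\Omega(d^2)$ \cite{Wan26} & $\widetilde\Omega(d)$ & $\widetilde\Omega(d^2/\ell)$\\
Mixedness testing & $\Omega(d/\varepsilon^2)$ \cite{OW21} & $\Omega(\sqrt d/\varepsilon)$ & $\Omega(d/(\ell\varepsilon^2))$\\
Shannon entropy & $\Omega(d/\log d)$ \cite{VV11} & $\Omega(\sqrt{d/\log d})$ & $\Omega(d/(\ell\log d))$\\
\bottomrule
\end{tabular}
\end{table}

Theorem \ref{thm:main} is also an algorithmic tool. It shows that nonlinear transformations of unknown states can be performed at a rate independent of the dimension (Corollary \ref{cor:rate}). For instance, $K$ copies of $R_\psi\ket\varphi$ can be made from $O(K/\delta)$ samples of $\ket\varphi$ and $\ket\psi$, where the samplizer of \cite{WZ24} uses $O(K^2/\delta)$.

\paragraph{Organization of this paper.}
Section \ref{sec:tech} explains the ideas, Section \ref{sec:related} discusses earlier work, and Section \ref{sec:prelim} defines the models. Section \ref{sec:pool} proves the main estimate and Section \ref{sec:samplizer} builds the samplizer from it. Section \ref{sec:lifting} derives the lifting theorem. Section \ref{sec:opt} proves the matching lower bound, and shows that the lifting fails for structured oracles.

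\section{Techniques}\label{sec:tech}

\subsection{One pool for all queries}

A single query simulated from $m$ samples has error $\Omega(1/m)$, even if it is lost half of the time (Theorem \ref{thm:lower} with $Q=1$). Giving each query its own samples and adding the errors therefore costs $\Omega(Q^2/\delta)$. We reuse samples instead.

Following \cite{ARU14,JLS18}, keep a \emph{pool} of $N$ samples, and answer a query by reflecting about the symmetric subspace of the query register and the pool. To first order, the only error is an exchange. With amplitude about $2/\sqrt N$, a component $\ket y\perp\ket\psi$ of the query register moves into the pool and is replaced by $\ket\psi$. These amplitudes add over the queries. We call the sum of the operators $\kb\psi y$ over all queries, in the Heisenberg picture, the \emph{drift}. It can be as large as $Q$, which again forces $N=\Omega(Q^2)$.

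Suppose, however, that the algorithm consists of randomized steps, each with zero expected drift. We call such steps \emph{balanced}. We prove that their errors are nearly orthogonal. If step $k$ makes $q_k$ queries, the total error is of order $\sum_k\E q_k^2/N$ under a mild moment condition, in place of $(\sum_kq_k)^2/N$.

\subsection{Cancelling the drift with lost registers}

When a query is lost, the simulator may do anything it likes with the register. We use it to push the pool backwards.

Conjugation by $R_\psi$ changes the sign of $\kb\psi y$. So we reflect the lost register using a small batch of \emph{fresh} samples, and then reflect it using the \emph{pool}. This gives the pool a drift of the opposite sign, and nearly restores the register. Repeating the pair $\Theta(1/p)$ times makes one lost query cancel $1/p$ successful ones. We call this circuit the \emph{pump}.

The small batches are inaccurate. However, their only effect on the drift is multiplication by a known scalar, so the cancellation can be made exact.

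\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Samplizer for lossy queries} (informal). Set aside a pool of $\Theta(Q/(p\delta))$ samples. At each query:
\begin{enumerate}
\item With probability $1-p$, reflect the register using the pool, and return it.
\item Otherwise report a loss. With a suitable probability, run the pump on the register before discarding it.
\end{enumerate}}}
\medskip

A pump consumes $O(1/p^2)$ fresh samples and occurs with probability at most $p$. The expected consumption is thus $O(Q/p)$.

\subsection{Optimality}

The factor $1/\delta$ in the lower bound of \cite{WZ24} comes from subadditivity, an argument that gives nothing when the cost is linear in $Q$. We use phase conjugation instead, in the spirit of the universal-NOT problem \cite{BHW99}. Samples of $\cos a\ket0+e^{\ii\vartheta}\sin a\ket1$ contain only nonnegative frequencies in $\vartheta$. Reflection queries can produce a state that contains only nonpositive ones. Comparing Fourier coefficients gives the optimal dependence on all parameters.

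\section{Related Work}\label{sec:related}

Samplizers and sample-to-query lifting were developed in \cite{WZ23,WZ25,WZ24}, using density matrix exponentiation \cite{LMR14,KLL17}. They were extended to state-preparation unitaries in \cite{GZ25,TWZ25}. The shared pool is due to \cite{ARU14,JLS18}. All these simulations have cost at least quadratic in $Q$. A different restriction that weakens state-preparation oracles, the absence of inverses, is studied in \cite{TW25,Gol26}. We allow inverses.

In quantum metrology, noise removes Heisenberg scaling when the channel has Kraus operators with $\sum_jK_j^\dagger\dot K_j=0$ \cite{FI08,DKG12,DM14,ZJ21}. Our balance condition is modelled on this criterion, and the idea of exploiting what the environment receives comes from that literature. There the Kraus operators are chosen at a known parameter value, and the conclusion is a bound on Fisher information. The new points here are that the pump achieves the cancellation for an unknown state, in all directions at once, and that the cancellation yields a simulation.

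Lower bounds with noise or limited coherence are known for search \cite{RS08,SZ19,CCHL23,Ros23}, for collision finding \cite{HLS24}, and in terms of fractional block sensitivity \cite{ARS26}. Tight bounds for hybrid query algorithms were recently obtained in \cite{AGK26}, and low-depth amplitude estimation is studied in \cite{GKL22}. We claim no novelty for trade-offs that concern a single amplitude. To our knowledge, no earlier result converts arbitrary sample lower bounds into such trade-offs.

For Boolean oracles, some speedups survive noise \cite{SC26}. Without noise, the speedup for permutation-invariant functions is at most quadratic \cite{HLYZ26}. Proposition \ref{prop:boolean} shows that it can remain quadratic under constant loss.

\section{Preliminaries}\label{sec:prelim}

\subsection{Norms}

We write $\norm\cdot$ for the Euclidean and operator norms, and $\norm\cdot_{\tr}$ for the trace norm. Two channels are \emph{$\delta$-close} if their difference has diamond norm at most $\delta$. All spaces are finite-dimensional, and identity tensor factors are omitted.

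\subsection{Algorithms with limited coherence}

\begin{definition}[Lossy algorithms]
A $p$-lossy query to a unitary $U$ on a register $\reg$ is the channel
\begin{equation}
\sigma\ \longmapsto\ (1-p)\,U\sigma U^\dagger\otimes\kb00+p\,\tr(\sigma)\,\kb00_{\reg}\otimes\kb11 ,
\end{equation}
where the last qubit is a flag. A $p$-lossy algorithm interleaves such queries with arbitrary channels on $\reg$, the flags and a workspace.
\end{definition}

\begin{definition}[Algorithms with short runs]
A \emph{run} is a circuit that acts on fresh qubits and on at most one fresh sample of each unknown state. An algorithm is $D$-coherent if it accesses the oracles only through runs that make between $1$ and $D$ queries, whether sequential or parallel. After each run it receives the quantum output, applies any measurement to its memory, and selects the next run from the classical outcomes so far.
\end{definition}

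Algorithms may have quantum inputs and outputs. The query count $Q$ is a worst-case bound, and the type of each query is chosen classically. Controlled queries are allowed, with the control qubit counted as part of $\reg$. Controlled-$R_\psi$ is the reflection about $\ket1\ket\psi$, so controls need no separate treatment.

\begin{remark}
Suppose each query is followed by noise $\sigma\mapsto(1-p)\mathcal M(\sigma)+p\tr(\sigma)\tau$ on $\reg$, for a known channel $\mathcal M$ and state $\tau$. A $p$-lossy algorithm reproduces this by applying $\mathcal M$ or preparing $\tau$, according to the flag. Global depolarizing noise is the case $\mathcal M=\mathrm{id}$ with $\tau$ maximally mixed. Independent noise on the individual qubits of $\reg$ generally gives only an exponentially small $p$.
\end{remark}

\subsection{Known simulations}

\begin{theorem}[{\cite[Theorem 6.3]{WZ24}}]\label{thm:wz}
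Any $Q$ queries to $R_\psi$ can be replaced by channels that use $O(Q^2/\delta)$ samples of the $n$-qubit state $\ket\psi$ and $O(nQ^2/\delta)$ gates in total, so that the resulting algorithm is $\delta$-close to the original.
\end{theorem}

A \emph{state-preparation unitary} for an $n$-qubit state $\rho$ is a unitary $U$ on $2n+1$ qubits such that the last $n$ qubits of $U\ket0$ are in the state $\rho$. A probability distribution is treated as a diagonal $\rho$, whose samples are classical.

\begin{theorem}[{\cite[Lemmas 2.3 and 2.11]{TWZ25}}]\label{thm:twz}
For all $n$ and $S$ there is a channel that maps $\rho^{\otimes S}$, for every $n$-qubit state $\rho$, to $\E\,\kb\chi\chi^{\otimes S}$. Here
$\ket\chi=(e^{\ii\theta}\ket0\ket0+\ket1\ket\psi)/\sqrt2$,
the angle $\theta$ is uniformly random, and $\ket\psi$ is a random $2n$-qubit purification of $\rho$.
\end{theorem}

We have $R_\chi\ket0\ket0=-e^{-\ii\theta}\ket1\ket\psi$. So $R_\chi$ is a state-preparation unitary for $\rho$, and it is its own inverse.

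\section{Simulation with a Shared Pool}\label{sec:pool}

\subsection{One reflection}

Fix a unit vector $\ket\psi$ in the space $\mathcal H$ of the query register $\reg$. Put $P=\kb\psi\psi$ and $R=I-2P$. The pool consists of $N$ further copies of $\mathcal H$. Let $\iota$ be the isometry that appends the pool in the state $\ket{\psi^N}=\ket\psi^{\otimes N}$. Let $\Pi$ project onto the symmetric subspace of all $N+1$ registers, and put
\begin{equation}
\hR=\hR_N=I-2\Pi,\qquad c=\frac{N-1}{N+1},\qquad s=\frac{2\sqrt N}{N+1}.
\end{equation}
The unitary $\hR$ does not depend on $\ket\psi$. For $\ket y\perp\ket\psi$ define
\begin{equation}
\ket{W_y}=\frac1{\sqrt N}\sum_{j=1}^N\ket\psi^{\otimes(j-1)}\ket y\ket\psi^{\otimes(N-j)},
\end{equation}
and let $\mathcal W$ be the subspace of all such vectors. With $y$ ranging over an orthonormal basis of $\psi^\perp$, set
\begin{equation}
J=\sum_y\kb\psi y\otimes\ket{W_y},\qquad Z=-sJ-(1-c)\,\iota(I-P).
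\end{equation}
The operator $J$ is a partial isometry.

\begin{lemma}\label{lem:one}
The following hold.
\begin{enumerate}
\item $\hR\iota-\iota R=\hR\iota R-\iota=Z$. Moreover $\norm Z\le2/\sqrt N$ and $\norm{\iota^\dagger Z}\le2/N$.
\item $\norm{(\hR-R)\xi}\le3\norm\xi/\sqrt N$ for every $\xi\in\mathcal H\otimes\mathcal W$.
\item $(\hR\iota)^\dagger\,\kb\psi y_{\reg}\,(\hR\iota)=-c\,\kb\psi y$ for every $\ket y\perp\ket\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
On vectors that are symmetric in the pool, $\Pi=(I+\sum_{j=1}^NF_j)/(N+1)$, where $F_j$ swaps $\reg$ with the $j$-th pool register. Hence, for $\ket y\perp\ket\psi$,
\begin{equation}\label{eq:action}
\hR\ket\psi\ket{\psi^N}=-\ket\psi\ket{\psi^N},\qquad
\hR\ket y\ket{\psi^N}=c\ket y\ket{\psi^N}-s\ket\psi\ket{W_y}.
\end{equation}
This gives both identities in item 1. The bounds follow from $s^2+(1-c)^2=4/(N+1)$ and $1-c=2/(N+1)$. Equation \eqref{eq:action} also gives $\kb\psi y_{\reg}\,\hR\iota=c\ket\psi\ket{\psi^N}\bra y$, and applying $\iota^\dagger\hR$ proves item 3.

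For item 2, note that $\hR-R=2(P-\Pi)$. Write $\xi=\xi_1+\xi_2$ with $\xi_1=P\xi$. Both $P$ and $\Pi$ preserve the number of registers lying in $\psi^\perp$. This number is one for $\xi_1$ and two for $\xi_2$, so their images are orthogonal.

The vector $\xi_1$ has the form $\ket\psi\ket{W_y}$, and $\Pi\xi_1$ is its projection onto $\ket y\ket{\psi^N}+\sqrt N\ket\psi\ket{W_y}$. Thus $\norm{(P-\Pi)\xi_1}^2=\norm{\xi_1}^2/(N+1)$.

Only the part of $\xi_2$ whose $j$-th pool register lies in $\psi^\perp$ contributes to $\langle\xi_2,F_j\xi_2\rangle$. That part has squared norm $\norm{\xi_2}^2/N$. Thus $\norm{(P-\Pi)\xi_2}^2=\langle\xi_2,\Pi\xi_2\rangle\le2\norm{\xi_2}^2/(N+1)$. Item 2 follows because $2\sqrt2\le3$.
\end{proof}

\subsection{Balanced steps}

In this section, a \emph{circuit} with $q$ queries is an isometry
\begin{equation}
V=G_qRG_{q-1}\cdots G_1RG_0 ,
\end{equation}
where $R$ acts on $\reg$, and the $G_t$ are isometries between spaces that contain $\reg$ as a tensor factor. The $G_t$ may depend on $\ket\psi$; for example, they may append fresh samples. We split the circuit at its $t$-th query as $V=V_{>t}RV_{<t}$. A hat means that each query $R$ is replaced by $\hR$, always with the same pool. The $G_t$ do not act on the pool.

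\begin{definition}[Drift and balance]
The \emph{drift} of a circuit $V$ in the direction $\ket y\perp\ket\psi$ is the operator
\begin{equation}
\Delta_y(V)=\sum_{t=1}^qV_{<t}^\dagger\,\kb\psi y_{\reg}\,V_{<t}.
\end{equation}
A \emph{step} draws $\omega$ from a finite set with probability $\pi_\omega$ and applies a circuit $V_\omega$. We identify it with the isometry $V=\sum_\omega\sqrt{\pi_\omega}\ket\omega\otimes V_\omega$, after padding the outputs to a common space. The step is \emph{balanced} if $\E_\omega\Delta_y(V_\omega)=0$ for all $\ket y\perp\ket\psi$.
\end{definition}

The next lemma says that the first-order error of a balanced step is orthogonal to the range of the ideal step.

\begin{lemma}\label{lem:step}
Let $V$ be a step with a random number $q$ of queries, and let $E=\iota^\dagger\hV-V\iota^\dagger$. Then
\begin{equation}
\norm E^2\le\frac{4\,\E q^2}N,\qquad\norm{E\iota}^2\le\frac{4\,\E q^4}{N^2}.
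\end{equation}
If $V$ is balanced, then also $\norm{V^\dagger E}\le3\,\E q^2/N$.
\end{lemma}

\begin{proof}
First let $V$ be a single circuit. Item 1 of Lemma \ref{lem:one} gives two telescoping identities:
\begin{equation}\label{eq:telescope}
E=\sum_{t=1}^qV_{>t}Z^\dagger\hV_{<t},\qquad
\hV^\dagger\iota V-\iota=\sum_{t=1}^q\hV_{<t}^\dagger ZV_{<t}.
\end{equation}
The first uses $\iota^\dagger\hR-R\iota^\dagger=Z^\dagger$. The second uses $\hR\iota R-\iota=Z$ and $G_t^\dagger\iota G_t=\iota$.

The first identity gives $\norm E\le2q/\sqrt N$. Replacing queries one at a time gives $\norm{\hV_{<t}\iota-\iota V_{<t}}\le(t-1)\norm Z$, and so
\begin{equation}
\norm{E\iota}\le\sum_{t=1}^q\big(\norm{Z^\dagger\iota}+(t-1)\norm Z^2\big)\le\frac{2q^2}N .
\end{equation}

Now consider the second identity. On the range of $J$ the pool lies in $\mathcal W$, and the contractions $G_t^\dagger$ and $R$ keep it there. Replacing queries one at a time and using item 2 of Lemma \ref{lem:one}, we get $\norm{(\hV_{<t}^\dagger-V_{<t}^\dagger)J}\le3(t-1)/\sqrt N$. Also $\sum_tV_{<t}^\dagger JV_{<t}=\sum_y\Delta_y(V)\otimes\ket{W_y}$. Since $s\le2/\sqrt N$ and $1-c\le2/N$,
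\begin{equation}\label{eq:firstorder}
\Big\lVert\hV^\dagger\iota V-\iota+s\sum_y\Delta_y(V)\otimes\ket{W_y}\Big\rVert
\le\sum_{t=1}^q\frac{6(t-1)+2}N\le\frac{3q^2}N .
\end{equation}

For a step, $E=\sum_\omega\sqrt{\pi_\omega}\ket\omega\otimes E_\omega$. Hence $\norm{E\xi}^2=\E_\omega\norm{E_\omega\xi}^2$ for every $\xi$, which gives the first two bounds. Finally,
$(V^\dagger E)^\dagger=\E_\omega(\hV_\omega^\dagger\iota V_\omega-\iota)$.
If the step is balanced, the drift term in \eqref{eq:firstorder} vanishes on averaging. This gives the last bound.
\end{proof}

\begin{theorem}[Pool theorem]\label{thm:pool}
Let $V_1,\dots,V_K$ be consecutive balanced steps with $q_1,\dots,q_K$ queries. Suppose that $\sum_k\E q_k^2\le B$ and $\sum_k\E q_k^4\le B^2$. Then applying $\hV_K\cdots\hV_1\iota$ and discarding the pool is $(26B/N)$-close to applying $V_K\cdots V_1$.
\end{theorem}

\begin{proof}
We may assume $3B\le N$, since otherwise the claim is trivial. Let $\xi$ be a unit input vector, including any reference system. Put $\xi_k=\hV_k\cdots\hV_1\iota\xi$ and $e_k=E_k\xi_{k-1}$, where $E_k$ is the operator of Lemma \ref{lem:step} for step $k$. Then $\iota^\dagger\xi_k=V_k\iota^\dagger\xi_{k-1}+e_k$, so
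\begin{equation}\label{eq:errors}
\iota^\dagger\xi_k-V_k\cdots V_1\xi=\sum_{j=1}^kV_k\cdots V_{j+1}e_j .
\end{equation}
By balance,
\begin{equation}\label{eq:parallel}
\sum_{j=1}^K\norm{V_j^\dagger e_j}\le\frac{3B}N .
\end{equation}

\textbf{The pool stays nearly intact.}
Apply $(V_k\cdots V_1)^\dagger$ to \eqref{eq:errors}. The $j$-th term on the right then has norm at most $\norm{V_j^\dagger e_j}$. By \eqref{eq:parallel} we get $\norm{\iota^\dagger\xi_k}\ge1-3B/N$. Therefore, for every $k$,
\begin{equation}\label{eq:leak}
\norm{(I-\iota\iota^\dagger)\xi_k}^2\le\frac{6B}N .
\end{equation}

\textbf{The remaining errors are orthogonal.}
Split $\xi_{j-1}$ along $\iota\iota^\dagger$ and $I-\iota\iota^\dagger$. By \eqref{eq:leak}, $\norm{e_j}\le\norm{E_j\iota}+\norm{E_j}\sqrt{6B/N}$. Lemma \ref{lem:step} and the triangle inequality in $\ell_2$ give
\begin{equation}\label{eq:squares}
\Big(\sum_j\norm{e_j}^2\Big)^{1/2}\le\frac{(2+2\sqrt6)B}N\le\frac{7B}N .
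\end{equation}
Write $e_j=V_jV_j^\dagger e_j+f_j$, with $f_j$ orthogonal to the range of $V_j$. For $i<j$, the vector $V_j\cdots V_{i+1}f_i$ lies in that range. Hence the vectors $V_K\cdots V_{j+1}f_j$ are pairwise orthogonal. Combining \eqref{eq:errors}, \eqref{eq:parallel} and \eqref{eq:squares},
\begin{equation}
\norm{\iota^\dagger\xi_K-V_K\cdots V_1\xi}\le\frac{3B}N+\frac{7B}N=\frac{10B}N .
\end{equation}

\textbf{Discarding the pool.}
Put $\ket a=\iota^\dagger\xi_K$ and $\ket b=V_K\cdots V_1\xi$. The simulated output is $\kb aa+\sigma$, where $\sigma\succeq0$ and $\tr\sigma\le6B/N$ by \eqref{eq:leak}. Its distance from $\kb bb$ in trace norm is at most $2\norm{\ket a-\ket b}+\tr\sigma\le26B/N$.
\end{proof}

\section{Samplizer with Linear Cost}\label{sec:samplizer}

\subsection{The pump}

The circuit $\mathsf{Pump}_r$ repeats the following two operations $r$ times.
\begin{enumerate}
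\item Append $4r-1$ fresh samples of $\ket\psi$, and apply $\hR_{4r-1}$ to $\reg$ and these samples.
\item Query $R$ on $\reg$.
\end{enumerate}
The first operation is one of the isometries $G_t$ and does not involve the pool. So the pump makes $r$ queries and consumes fewer than $4r^2$ fresh samples.

\begin{lemma}\label{lem:pump}
$\Delta_y(\mathsf{Pump}_r)=-g_r\kb\psi y$, where $g_r=\sum_{t=1}^r(1-\frac1{2r})^t\ge r/2$.
\end{lemma}

\begin{proof}
In the Heisenberg picture, a query multiplies $\kb\psi y$ by $-1$. By item 3 of Lemma \ref{lem:one} with $N=4r-1$, the first operation multiplies it by $-(1-\frac1{2r})$. The $t$-th query is preceded by $t$ operations of the first kind and by $t-1$ queries. It therefore contributes $-(1-\frac1{2r})^t\kb\psi y$. Finally, $(1-\frac1{2r})^t\ge1/2$ for $t\le r$.
\end{proof}

\subsection{Lossy algorithms}

\begin{algorithm}[ht]
\caption{Samplizer for $Q$ lossy queries, when $pQ\ge1$.}
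\label{alg:main}
\begin{algorithmic}[1]
\State Set $r=\lceil2/p\rceil$ and $u=(1-p)/g_r$.
\State Take a pool of $N=\lceil416Q/(p\delta)\rceil$ samples and a reserve of $\lceil96Q/(p\delta)\rceil$ samples.
\For{each query, independently choosing one of three branches}
\State With probability $1-p$: apply $\hR_N$ to $\reg$ and the pool, and return flag $0$.
\State With probability $u$: run $\mathsf{Pump}_r$ on $\reg$, reset $\reg$, and return flag $1$.
\State With probability $p-u$: reset $\reg$, and return flag $1$.
\EndFor
\Statex The pump's queries are answered by $\hR_N$ with the pool. Its fresh samples come from the reserve. It is skipped if too few remain.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lossy}
Let $p,\delta\in(0,1)$. Any $Q$ $p$-lossy queries to $R_\psi$ can be simulated with $O(Q\min\{Q,1/p\}/\delta)$ samples of the $n$-qubit state $\ket\psi$ and $\operatorname{poly}(n,Q,1/\delta)$ gates, so that the resulting algorithm is $\delta$-close to the original. The simulator does not depend on the channels between the queries, and these may depend on $\ket\psi$.
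\end{theorem}

\begin{proof}
If $pQ<1$, toss the loss coins and use Theorem \ref{thm:wz}. Otherwise use Algorithm \ref{alg:main}. We have $r\le3/p$ and $u\le2/r\le p$, so the three probabilities are valid.

\textbf{Correctness.}
Suppose first that the reserve is unlimited. Consider one iteration, with the true reflection $R$ in place of $\hR_N$. Implement a reset by moving the contents of $\reg$ to a register that is never used again. The iteration is then a step in the sense of Section \ref{sec:pool}. After its auxiliary registers are traced out, it is exactly a $p$-lossy query, because the pump acts only on data that is discarded. By Lemma \ref{lem:pump}, its expected drift is
\begin{equation}
(1-p)\kb\psi y-ug_r\kb\psi y=0 .
\end{equation}
Its number of queries satisfies
\begin{equation}
\E q^2\le1+2r\le\frac7p,\qquad\E q^4\le1+2r^3\le\frac{55}{p^3}.
\end{equation}
The algorithm's own channels, dilated to isometries, are balanced steps with no queries. Since $pQ\ge1$, we have $55Q/p^3\le(8Q/p)^2$. So Theorem \ref{thm:pool} applies with $B=8Q/p$, and the error is at most $208Q/(pN)\le\delta/2$.

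The pumps consume at most $Qu\cdot4r^2\le24Q/p$ samples in expectation. Their consumption depends only on the simulator's coins. By Markov's inequality, the reserve runs out with probability at most $\delta/4$. This adds at most $\delta/2$ in diamond norm.

\textbf{Complexity.}
The pool and the reserve hold $O(Q/(p\delta))$ samples. Reflections about symmetric subspaces have circuits of polynomial size \cite{JLS18}, and $1/p\le Q$.
\end{proof}

The same bound holds, per state, for any constant number $k$ of reflection oracles. Replace the oracles one at a time with precision $\delta/k$, treating the other oracles and their simulators as part of the algorithm.

\subsection{Algorithms with short runs}

\begin{theorem}\label{thm:runs}
Let $\delta\in(0,1)$. A $D$-coherent algorithm with $Q$ queries to a constant number of reflection oracles is $\delta$-close to an algorithm that uses only $O(QD/\delta)$ samples of each state.
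\end{theorem}

\begin{proof}
Put $p=1/(2D)$. Execute the algorithm with $p$-lossy queries, and restart the current run whenever a query is lost. Restarting is possible because a run is determined by classical data. The losses are independent of the quantum data, so the output is unchanged.

Each attempt succeeds with probability at least $(1-p)^D\ge1/2$. From any point of the execution, the expected number of further queries is therefore at most $2Q$. Divide the execution into epochs $0,1,2,\dots$ of $8Q$ queries each. By Markov's inequality, epoch $j$ is reached with probability at most $4^{-j}$.

Let $L=\lceil\log_4(4/\delta)\rceil$. Stop with an arbitrary output if epoch $L$ is reached. This costs at most $2\cdot4^{-L}\le\delta/2$ in diamond norm. For $j<L$, simulate epoch $j$ by Theorem \ref{thm:lossy}, with its own samples and with precision $\delta_j=2^j\delta/4<1$.

Make these replacements from the last epoch to the first. When epoch $j$ is replaced, the earlier epochs are still ideal, so the replacement costs at most $4^{-j}\delta_j$. These errors sum to at most $\delta/2$. The simulators use $\sum_jO(QD/\delta_j)=O(QD/\delta)$ samples. The attempts themselves use at most $8QL=O(Q/\delta)$ further samples of each state.
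\end{proof}

Applying the theorem to $K$ identical runs gives a conversion at linear rate.

\begin{corollary}\label{cor:rate}
If a run with $D$ reflection queries outputs the state $\sigma$, then $\sigma^{\otimes K}$ can be prepared to within $\delta$ in trace norm from $O(KD^2/\delta)$ samples.
\end{corollary}

\section{Sample-to-Query Lifting}\label{sec:lifting}

\subsection{The lifting theorem}

A \emph{task} assigns a set of valid outputs to each allowed tuple $(\rho_1,\dots,\rho_k)$ of states, where $k$ is a constant. Recall that $\ell$ stands for $1/p$ or $D$.

\begin{theorem}\label{thm:lifting}
Consider a $p$-lossy or $D$-coherent algorithm with $Q$ queries to unitaries $U_1,\dots,U_k$, their inverses and their controlled versions. Suppose it gives a valid output with probability at least $\alpha$ whenever the $U_j$ are state-preparation unitaries for an allowed tuple. Then, for every $\delta\in(0,1)$, the task can be solved with probability at least $\alpha-\delta$ from $O(Q\min\{Q,\ell\}/\delta)$ samples of each $\rho_j$.
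\end{theorem}

\begin{proof}
By Theorem \ref{thm:twz}, convert the samples of each $\rho_j$ into equally many samples of a random state $\ket{\chi_j}$. For every value of these states, $U_j=R_{\chi_j}$ is a self-inverse state-preparation unitary for $\rho_j$. The algorithm therefore succeeds on these oracles with probability at least $\alpha$, and all its queries are reflection queries. Simulate it by Theorem \ref{thm:lossy} or Theorem \ref{thm:runs}, and average over the $\ket{\chi_j}$. In the second case we may replace $D$ by $\min\{Q,D\}$.
\end{proof}

For decision problems and for the estimation of a real number, the loss in success probability is repaired by a majority or a median. A sample lower bound $S$ then gives
\begin{equation}\label{eq:lift}
Q=\Omega\big(\sqrt S+S/\ell\big).
\end{equation}
Table \ref{tab:bounds} follows by substituting the cited values of $S$.

\subsection{A tight trade-off for entropy estimation}

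With unlimited coherence, estimating the entropy of a distribution on $d$ points takes $\widetilde\Theta(\sqrt d)$ queries \cite{LW19,BKT18}. We determine the whole trade-off.

\begin{theorem}\label{thm:entropy}
Fix a sufficiently small constant $\varepsilon>0$. Given an arbitrary state-preparation unitary for a distribution $\mu$ on $d$ points, estimating its Shannon entropy to within $\varepsilon$ takes $\widetilde\Theta(\sqrt d+d/\ell)$ queries. This holds for $D$-coherent algorithms, and for $p$-lossy algorithms with $p\le1/2$. The tilde hides powers of $\log d$.
\end{theorem}

\begin{proof}
The task needs $\Omega(d/\log d)$ samples \cite{VV11}, so \eqref{eq:lift} gives the lower bound. For the upper bound we follow \cite{LW19}, sampling a point and then estimating its probability, but we truncate the amplitude amplification. It suffices to give a $D$-coherent algorithm. The lossy case follows by taking $D=\lfloor1/(2p)\rfloor$ and restarting lost runs.

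Define angles in $[0,\pi/2]$ by $\sin^2\theta_x=\mu_x$ and $\sin^2\theta_*=\varepsilon/d$. Put $h_x=-2\ln\sin\max\{\theta_x,\theta_*\}$. Then $0\le h_x\le\ln(d/\varepsilon)$, and
\begin{equation}
0\le H(\mu)-\E_{x\sim\mu}h_x=\sum_{x:\,\mu_x<\varepsilon/d}\mu_x\ln\frac{\varepsilon}{d\mu_x}\le\frac\varepsilon e .
\end{equation}
By Hoeffding's inequality, it suffices to draw $O(\log^2d)$ points $x$ and estimate each $h_x$ to within $\varepsilon/4$. Since $0\le\theta\cot\theta\le1$ on $(0,\pi/2]$, it is enough to estimate $\max\{\theta_x,\theta_*\}$ with relative error $\varepsilon/10$.

For odd $k$, amplitude amplification with $k$ queries produces a coin of bias $\sin^2(k\theta_x)$ \cite{BHMT02}. Let $k_*$ be the largest power of $3$ that is at most $\min\{D,1/\theta_*\}$, and put $\zeta=\varepsilon k_*\theta_*/40\le\varepsilon/40$. The relative entropy between coins of biases $\sin^2a$ and $\sin^2a'$, for $a,a'\in[0,\pi/2]$, is at least $-2\ln\cos(a-a')\ge(a-a')^2$. By the Chernoff bound, $O(\log d/\zeta^2)$ tosses give an estimate $a_k\in[0,\pi/2]$ within $\zeta$ of $\arcsin\lvert\sin k\theta_x\rvert$. The failure probability is small enough for a union bound over all estimates.

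Try $k=1,3,9,\dots$, and stop when $a_k\ge0.4$ or $k=k_*$. By induction, $k\theta_x\le\pi/2$ at every visited $k$, because continuing implies $k\theta_x\le0.425$. Hence $|a_k/k-\theta_x|\le\zeta/k$. If we stop at $k=k_*$, this is at most $\varepsilon\theta_*/40$. Otherwise $k\theta_x\ge0.375$, and it is at most $\varepsilon\theta_x/15$. So $\max\{a_k/k,\theta_*\}$ has the required accuracy. Each point costs $O(k_*\log d/\zeta^2)=O((\sqrt d+d/D)\log d)$ queries.
\end{proof}

\section{Optimality}\label{sec:opt}

\subsection{Lower bounds for samplizers}

The following bound holds for explicit single-qubit algorithms, and against simulators tailored to them. It extends to more qubits by padding with $\ket0$.

\begin{theorem}\label{thm:lower}
Let $0<p\le1/2$, $1\le D\le Q$ and $0<\delta\le1/40$. There is a $p$-lossy algorithm with at most $Q$ queries to $R_\psi$ whose simulation to precision $\delta$ needs $\Omega(Q\min\{Q,1/p\}/\delta)$ samples. There is a $D$-coherent one that needs $\Omega(QD/\delta)$ samples.
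\end{theorem}

\begin{proof}
\textbf{The algorithms.}
Let $R_0=I-2\kb00$ and $\ket\phi=(R_\psi R_0)^q\ket1$. Each algorithm declares success with probability at least $1/2$, and then outputs exactly $\ket\Phi=\ket\phi^{\otimes M}$.

In the $D$-coherent case, take $q=D$ and $M=\lfloor Q/D\rfloor$, and always declare success. In the lossy case, take $q=\min\{Q,\lfloor1/(2p)\rfloor\}$, make $K=\lfloor Q/q\rfloor$ attempts to prepare $\ket\phi$, and put $M=\lceil K/2\rceil$. Each attempt succeeds with probability at least $1/2$, so at least $M$ of them succeed with probability at least $1/2$.

In both cases $Mq^2\ge Qq/4$. It remains to show that a simulator with $S$ samples has $S\ge Mq^2/(10\delta)$.

\textbf{The hard states.}
Choose $b\in(0,\pi/2)$ with $\cos^{2M}b=1-8\delta$. Since $\cos b\le e^{-b^2/2}$, we have $Mb^2\le-\ln(1-8\delta)\le10\delta$. Put $a=b/(2q)$ and
\begin{equation}
\ket{\psi_\vartheta}=\cos a\ket0+e^{\ii\vartheta}\sin a\ket1 ,
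\end{equation}
with $\vartheta$ uniformly random. In the basis $(\ket0,e^{\ii\vartheta}\ket1)$, the operator $R_{\psi_\vartheta}R_0$ is a rotation by $2a$. Hence $\ket\phi=\cos b\ket1-e^{-\ii\vartheta}\sin b\ket0$, and
\begin{equation}
\ket{\Phi_\vartheta}=\sum_{j=0}^Me^{-\ii j\vartheta}\alpha_j\ket{v_j}.
\end{equation}
Here the $\ket{v_j}$ are orthonormal and independent of $\vartheta$, the $\alpha_j$ are nonnegative, $\sum_j\alpha_j^2=1$, and $\alpha_0^2=1-8\delta$.

\textbf{Comparing frequencies.}
Dilate the simulator to an isometry, and project onto the event that it declares success. This contraction maps $\ket{\psi_\vartheta}^{\otimes S}$ to a vector $\sum_{k=0}^Se^{\ii k\vartheta}\ket{\Xi_k}$ with
\begin{equation}\label{eq:tail}
\sum_{k\ge1}\norm{\Xi_k}^2\le1-\cos^{2S}a\le Sa^2 .
\end{equation}
Let $w_{jk}=(\bra{v_j}\otimes I)\ket{\Xi_k}$, a vector in the simulator's environment.

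The algorithm never declares success with an output orthogonal to $\ket{\Phi_\vartheta}$. The simulator therefore does so with probability at most $\delta$. Averaging over $\vartheta$,
\begin{equation}
\delta\ \ge\ \sum_k\norm{\Xi_k}^2-\sum_{m\ge0}\Big\lVert\sum_{j+k=m}\alpha_jw_{jk}\Big\rVert^2\ \ge\ (1-\alpha_0^2)\norm{w_{00}}^2 .
\end{equation}
The second inequality uses $\norm{\Xi_k}^2\ge\sum_j\norm{w_{jk}}^2$, and the Cauchy--Schwarz inequality for each $m\ge1$. Thus $\norm{w_{00}}^2\le1/8$.

On the other hand, the algorithm succeeds and is found in $\ket{v_0}$ with probability at least $\alpha_0^2/2$. Averaging over $\vartheta$ gives $\sum_k\norm{w_{0k}}^2\ge\alpha_0^2/2-\delta\ge3/8$. With \eqref{eq:tail}, this yields $Sa^2\ge1/4$. Therefore $S\ge q^2/b^2\ge Mq^2/(10\delta)$.
\end{proof}

\subsection{The black-box assumption is necessary}

Theorem \ref{thm:lifting} assumes, as earlier lifting theorems do, that the algorithm works for every state-preparation unitary. Under loss this assumption matters even for a coin.

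For $x\in\{0,1\}^M$, let $O_x\ket{j,b}=\ket{j,b\oplus x_j}$, and put $s_j=(-1)^{x_j}$ and $\beta=\frac1M\sum_js_j$. One query to $O_x$ prepares a $\pm1$ coin with mean $\beta$. Distinguishing $\beta=0$ from $\beta=\varepsilon$ needs $\Omega(1/\varepsilon^2)$ samples of this coin. By \eqref{eq:lift}, it needs $\Omega(p/\varepsilon^2)$ lossy queries to an arbitrary state-preparation unitary for it. With $O_x$ itself one can do better, by a form of error-corrected sensing (cf.\ \cite{ZJ21}).

\begin{proposition}\label{prop:boolean}
For every fixed $p<1$, one can distinguish $\beta=0$ from $\beta=\varepsilon$ with $O(1/\varepsilon)$ $p$-lossy queries to $O_x$.
\end{proposition}

\begin{proof}
We may assume that $\varepsilon$ is small. A known position $x_j$ can be read by repeating a classical query until it succeeds. Keep a memory qubit with basis $\ket z$, $z=\pm1$, and perform rounds of the following form.
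\begin{enumerate}
\item Prepare $M^{-1/2}\sum_j\ket j\ket{j,0}_{\reg}$ and query. If the query is lost, restart the round.
\item Use the answer bit to apply the phase $e^{\ii\pi zs_j/4}$, and query again to erase that bit. If the query is lost, measure the retained index $j$, read $x_j$, undo the phase on the memory qubit, and restart the round.
\item Erase the copy of $j$ in $\reg$, and apply inversion about the mean to the index register. Measure $j$, read $x_j$, and apply the phase $e^{\ii\pi zs_j/4}$.
\end{enumerate}
A restart leaves the memory qubit unchanged. In step 3, conditioned on $z$, the inversion changes the amplitude of $\ket j$ from $(1+\ii zs_j)/\sqrt{2M}$ to $(1+\ii z(2\beta-s_j))/\sqrt{2M}$. The modulus does not depend on $z$. So a completed round acts on the memory qubit as $\ket z\mapsto e^{\ii z\gamma}\ket z$, where
\begin{equation}
\gamma=\arctan(2\beta-s_j)-\arctan(-s_j)=\beta+O(\beta^2).
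\end{equation}
Start the memory qubit in the uniform superposition and complete $\lfloor\pi/(2\varepsilon)\rfloor$ rounds. Its overlap with the initial state is then $1$ if $\beta=0$, and $O(\varepsilon)$ if $\beta=\varepsilon$. Each round takes $O(1)$ queries in expectation, and Markov's inequality gives a worst-case bound.
\end{proof}

\section{Conclusion}

We determined the cost of replacing reflection queries by samples when queries can be lost and when runs are short. In both cases the cost is linear in the number of queries and independent of the dimension. The advantage of a black-box state-preparation oracle over samples is therefore at most $O(1/p)$, or $O(D)$, whatever the task.

Three questions remain open.
\begin{enumerate}
\item What is the cost of a samplizer when noise acts independently on the qubits of the query register and the rest of the computer is perfect?
\item For mixed-state trace distance and fidelity, tomography matches the bound $\widetilde\Omega(d+d^2/\ell)$ at constant $\ell$. Is it tight for intermediate $\ell$?
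\item If a $D$-coherent algorithm computes a permutation-invariant function with $Q$ standard queries, do $O(QD)$ classical queries suffice? The case $D=Q$ is the theorem of \cite{HLYZ26}. By Proposition \ref{prop:boolean}, the analogous statement for lossy algorithms is false.
\end{enumerate}

\end{document}
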